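\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ax}{\mathsf a}
\newcommand{\pl}{\mathsf p}
\newcommand{\rs}{\mathsf r}

\title{Simple Stepsizes for BFGS on Strongly Convex Functions:\\ The Stability Exponent Is $7/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cubically Enhanced Quasi-Newton (CEQN) stepsize gives global convergence without a line search, provided that its damping parameter $\theta$ dominates the relative error of the Hessian approximations. We study how much damping classical full-memory BFGS needs when nothing is assumed about its matrices. For smooth strongly convex functions with condition number $\kappa$, every constant stepsize $1/\theta$ with $\theta\ge C\kappa^{7/4}\sqrt{\log\kappa}$ gives linear convergence from any point and any positive definite initial matrix. If the initial matrix is the smoothness constant times the identity, the bound is dimension-free and the iterates stay in the initial level set. The exponent in this guarantee cannot be lowered. For large $\kappa$ and $\kappa^{\varepsilon}\le\theta\le\kappa^{7/4-\varepsilon}$, we construct functions on which the same method multiplies its initial gap by any prescribed power of $\kappa$, in a dimension independent of $\kappa$. Both results extend to the CEQN stepsize when its cubic parameter is small enough in terms of the initial data.
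\end{abstract}

\section{Introduction}

BFGS is the standard Quasi-Newton method for minimizing a smooth convex function $f:\R^d\to\R$. With $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, it reads
\begin{equation}\label{eq:bfgs}
x_{k+1}=x_k-\eta_kH_kg_k,\qquad
B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{s_k^\top y_k},\qquad H_k=B_k^{-1}.
\end{equation}
Its global theory chooses $\eta_k$ so that every step decreases $f$. This is true of the classical results \cite{powell76,byrd89} and of the recent explicit rates \cite{rodomanov24,jin24,ding26}.

Agafonov et al.\ \cite{ceqn}, building on a stepsize for Newton's method \cite{aicn}, proposed the closed-form CEQN rule
\begin{equation}\label{eq:ceqn}
\eta_k=\frac{2}{\theta+\sqrt{\theta^2+L\lambda_k}},\qquad \lambda_k^2=g_k^\top H_kg_k .
\end{equation}
For $L=0$ this is the constant stepsize $1/\theta$. They prove global rates for semi-strongly self-concordant functions when $(1-\underline\alpha)B_k\preceq\nabla^2f(x_k)\preceq(1+\overline\alpha)B_k$, $\theta\ge1+\overline\alpha$, and $L$ is large enough. For BFGS this requirement is circular: $\overline\alpha$ depends on the trajectory, and the trajectory depends on $\theta$.

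We ask whether the accuracy assumption can be removed, and how large $\theta$ must then be. On functions with condition number $\kappa$, the value $\theta=\kappa/2$ already guarantees descent for Newton's method. For BFGS the answer is $\kappa^{7/4+o(1)}$. To our knowledge, it was not previously established that any constant stepsize makes unmodified BFGS globally convergent on this class.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Convergence without an accuracy assumption.} On smooth strongly convex functions, BFGS with a constant stepsize $1/\theta$ converges linearly once $\theta\ge C\kappa^{7/4}\sqrt{\log\kappa}$. It needs no line search, restart or safeguard. The result covers \eqref{eq:ceqn} under an upper bound on $L$ (Theorem~\ref{thm:upper}).
\item \textbf{A lower bound with the same exponent.} For large $\kappa$ and $\kappa^\varepsilon\le\theta\le\kappa^{7/4-\varepsilon}$, the gap can grow by any prescribed power of $\kappa$. This happens in fixed dimension, from an initial matrix that dominates every Hessian of $f$ (Theorem~\ref{thm:lower}).
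\item \textbf{The mechanism.} Heavily damped steps can slowly enlarge $H_k$ in directions that do not affect the current step. One later update can turn this growth into an overshoot. Both proofs follow this exchange.
\end{itemize}

\subsection{Notation}
We write $\Delta_k=f(x_k)-\min f$, $|\cdot|$ for the Euclidean norm, and $(t)_+=\max(t,0)$. Scalar functions act on symmetric matrices through their eigenvalues. When one iteration is discussed, we drop its index and mark the next one by $+$. The method stops if $g_k=0$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{Storage Perspective on the BFGS Update}

The step uses only a rank-one part of $H$. Put
\[
w=Hg/\lambda,\qquad u=w/\lambda,\qquad N=H-ww^\top .
\]
Then $s=-\eta\lambda w$, $g^\top u=1$, $N\succeq0$ and $Ng=0$. We think of $N$ as stored inverse curvature. With $\sigma=s^\top y>0$, define
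\[
\hat s=\frac{s}{\sqrt\sigma},\quad \hat y=\frac{y}{\sqrt\sigma},\quad
r=\frac{\sigma}{s^\top Bs},\quad z=\eta r,\quad
\omega=\hat y^\top N\hat y,\quad \rho=\sqrt{(1-z)^2+\omega}.
\]
Directly from the definitions,
\[
w=-\sqrt r\,\hat s,\qquad z=-y^\top u,\qquad z\hat s=-\sqrt\sigma\,u,\qquad \lambda/\sqrt r=\sqrt\sigma/z .
\]
The step passes the minimizer on its line exactly when $z>1$.

\begin{lemma}\label{lem:id}
Let $g_+\ne0$ and $v=\big(N\hat y-z(1-z)\hat s\big)/\rho$. Then
\begin{equation}\label{eq:id}
\lambda_+=\frac{\lambda\rho}{\sqrt r},\qquad w_+=v-\rho\hat s,\qquad u_+=u+\frac{v}{\lambda_+},\qquad
N_+=N+z^2\hat s\hat s^\top-vv^\top .
\end{equation}
If $z\neq1$, every vector $\psi$ also satisfies
\begin{equation}\label{eq:growth}
\sqrt{\psi^\top N_+\psi}\le\sqrt{\psi^\top N\psi}+\Big|\frac z{1-z}\Big|\,|\psi^\top\hat s|\sqrt\omega .
\end{equation}
\end{lemma}

Thus each step makes one deposit into $N$ and one withdrawal. The following informal count explains the exponent when $I\preceq\nabla^2f\preceq\kappa I$. An ordinary step deposits at most about $\eta^2r$ and lowers $\log\Delta$ by about $\eta\lambda^2/\Delta$. Over a long run, $r$ can average $\kappa^{3/2}$ times as much as $\lambda^2/\Delta$, but no more. So $N$ can gain $\eta\kappa^{3/2}$ while the gap is halved. One update can convert an eigenvalue $n$ of $N$ into a next step with $r\approx\kappa^2n$. That step overshoots when $\eta\cdot\kappa^2\cdot\eta\kappa^{3/2}>1$, that is, when $\eta>\kappa^{-7/4}$.

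\section{Convergence Results}

\begin{assumption}\label{as:main}
The function $f$ is $\mu$-strongly convex, its gradient is $L_1$-Lipschitz, and $\kappa=L_1/\mu\ge2$.
\end{assumption}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{as:main} hold, let $B_0\succ0$, and let $\beta_1,\dots,\beta_d$ be the eigenvalues of $B_0/L_1$. Put $\mathcal E=C_0\sum_i\big(\max(\beta_i,1/\beta_i)-1\big)$. If
\[
\theta\ge C_0\,\kappa^{7/4}\sqrt{\log\kappa},\qquad L\ge0,\qquad L^2e^{\mathcal E}\Delta_0\le\theta^4,
\]
then the method \eqref{eq:bfgs}--\eqref{eq:ceqn} satisfies
\[
\Delta_k\le\Delta_0\exp\Big(\mathcal E-\frac{k}{8\kappa\theta}\Big)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

For a constant stepsize the condition on $L$ is void, so the admissible stepsizes depend on $\kappa$ alone. For $B_0=L_1I$ we have $\mathcal E=0$. The proof allows individual steps to increase $f$ and shows that each increase is paid for by earlier progress.

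\section{Lower Bound}

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1/2)$ and $p>0$ there are $d$ and $\kappa_0$ with the following property. Let
\[
\kappa\ge\kappa_0,\qquad \kappa^{\varepsilon}\le\theta\le\kappa^{7/4-\varepsilon},\qquad L\ge0 .
\]
Then there are a function $f\in C^\infty(\R^d)$ with Lipschitz Hessian and $I\preceq\nabla^2f\preceq\kappa I$, and a point $x_0$ with $\Delta_0>0$ and $L^2\Delta_0\le1$, such that the method \eqref{eq:bfgs}--\eqref{eq:ceqn} with $B_0=\kappa I$ has
\[
\Delta_k\ge\kappa^{p}\Delta_0\qquad\text{for some }k .
\]
\end{theorem}

The example meets every hypothesis of Theorem~\ref{thm:upper} except the one on $\theta$. Its iterates descend a long valley along a helix. Each long step is followed by roughly $\theta^{2/7}$ short ones, which prevent BFGS from learning the shape of the valley. Meanwhile a small oscillation in some additional coordinates makes $N$ grow there. At the end these coordinates are used one after another to cause overshoots of increasing size.

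Call $\theta>0$ \emph{safe} for $\kappa$ if BFGS with stepsize $1/\theta$ and $B_0=L_1I$ satisfies $f(x_k)\le f(x_0)$ for all $k$, $d$ and $x_0$, and all $f$ obeying Assumption~\ref{as:main}. The two theorems immediately give the following.

\begin{corollary}
Let $\theta_*(\kappa)$ be the supremum of the values of $\theta$ that are not safe for $\kappa$. As $\kappa\to\infty$,
\[
\kappa^{7/4-o(1)}\le\theta_*(\kappa)\le C_0\,\kappa^{7/4}\sqrt{\log\kappa}.
\]
\end{corollary}

\section{Limitations}
Theorem~\ref{thm:lower} gives a large excursion at a finite time. It does not show that the run diverges, so the threshold for eventual convergence alone remains open. The example is asymptotic, and its $\kappa_0$ is far beyond practical values. For $L>0$, both theorems restrict $L^2\Delta_0$. In particular, we do not make $L$ exceed the self-concordance constant of the example, and there is no conflict with \cite{ceqn}. Finally, the rate in Theorem~\ref{thm:upper} is slower than that of gradient descent. We claim optimality for the damping exponent only.

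\appendix
\part*{Appendix}

\section{Other Related Works}
BFGS can avoid a line search by measuring the curvature along each search direction before moving \cite{gao19,yu25}. The rule \eqref{eq:ceqn} has no such information. Unit steps have been analyzed on quadratics \cite{powell86} and near the solution with $B_0=L_1I$ \cite{rn21}. Constant stepsizes are common for limited-memory methods, whose matrices obey spectral bounds exponential in the memory \cite{moritz16,zhao17}. These bounds are vacuous for full memory.

Several of our tools are borrowed. Trace and determinant potentials go back to \cite{powell76,byrd89}. Lemma~\ref{lem:id} is an elementary rewriting of the update, close to the conjugate-direction form in \cite{powell87}. Prescribing a trajectory and then fitting a function to it is the usual route to Quasi-Newton counterexamples \cite{masc04,dai13}; see \cite{dfp26} for a recent counterexample for DFP. Our fitting step is a smoothed version of the interpolation in \cite{thg17}.

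\section{Convergence Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Let $\Pi=I-\hat s\hat y^\top$. Since $\Pi w=0$, the inverse update is $H_+=\Pi N\Pi^\top+\hat s\hat s^\top$. We have $\hat s^\top g_+=-\sqrt\sigma(1-z)/z$ and $\Pi^\top g_+=g+y/z$. Hence
\[
H_+g_+=\frac{\sqrt\sigma}{z}\big(N\hat y-(1-z+\omega)\hat s\big),\qquad \lambda_+=\frac{\sqrt\sigma\,\rho}{z}.
\]
This gives the first three identities. Expanding $H_+-(v-\rho\hat s)(v-\rho\hat s)^\top$ gives the fourth. For \eqref{eq:growth}, subtract from $\psi$ the multiple of $g_+$ that makes it orthogonal to $\hat s$. Then use $N_+g_+=0$, $N_+\preceq N+z^2\hat s\hat s^\top$ and $Ng_+=Ny$.
\end{proof}

In the rest of this section we rescale $x$ so that $\mu=1$. Then $|\hat s|\le1$, $|\hat y|^2\le\kappa$ and $2\Delta\le|g|^2\le2\kappa\Delta$. We write $\bar\eta=1/\theta\ge\eta_k$.

\subsection{A Potential for the Stored Curvature}
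Suppose $X\succeq0$, $X'-X$ is positive semidefinite of rank at most one, and $\varphi$ is nondecreasing. Eigenvalue interlacing gives
\begin{equation}\label{eq:interlace}
0\le\tr\varphi(X')-\tr\varphi(X)\le\varphi(\infty)-\varphi(0).
\end{equation}
Define
\[
\Psi(X)=\log\det(I+X),\qquad \Phi(X)=\Psi(X)-\tr\log\big(I+\min(X,1/\kappa)\big)\ge0 .
\]
For $X$ and $X'$ as above, \eqref{eq:interlace} yields
\begin{equation}\label{eq:phipsi}
0\le\Phi(X')-\Phi(X)\le\Psi(X')-\Psi(X)\le\Phi(X')-\Phi(X)+\log(1+1/\kappa).
\end{equation}
Our potential is
\[
\Lambda=\Phi(N)+\log(1+\tilde a),\qquad a=w^\top(I+N)^{-1}w,\qquad \tilde a=\frac{(a-12)_+}{24\kappa}.
\]
Since $\Psi(H)=\Psi(N)+\log(1+a)$, \eqref{eq:phipsi} shows that $0\le\Lambda\le\Phi(H)$.

\begin{lemma}\label{lem:pot}
Suppose that $\bar\eta^2\kappa^3$ is below a sufficiently small absolute constant. Then every step with $g_+\ne0$ either satisfies
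\begin{equation}\label{eq:drop}
\Lambda_+-\Lambda\le-c\log(1+r/\kappa^2),
\end{equation}
or is \emph{quiet}, meaning that $r\le180\kappa$, $\rho^2\le10$ and $\Lambda_+-\Lambda\le24\bar\eta^2r$.
\end{lemma}

\begin{proof}
Let $G=N+\eta^2r\,ww^\top=N_++vv^\top$. Define $b\ge0$ by $\log(1+b)=\Phi(G)-\Phi(N_+)$. By \eqref{eq:phipsi},
\[
\xi:=v^\top(I+N_+)^{-1}v\le1/\kappa+3b/2 .
\]
We have $\hat y^\top v=\rho-(1-z)/\rho\ge\rho-1$ and $\hat y^\top N_+\hat y\le\hat y^\top H_+\hat y=1$. Cauchy--Schwarz gives $\rho\le1+\sqrt{(\kappa+1)\xi}$. Also $\sqrt{a_+}\le\sqrt\xi+\rho$ by \eqref{eq:id}, and $r=(\hat y^\top w)^2\le a(\kappa+\omega)$. Therefore
\begin{equation}\label{eq:three}
\rho^2\le5(1+\kappa b),\qquad a_+\le12(1+\kappa b),\qquad r\le5a\kappa(1+b).
\end{equation}
In particular $\tilde a_+\le b/2$. Using \eqref{eq:phipsi} and $\log\frac{1+t}{1+t/2}\ge\frac14\min(1,t)$, we obtain
\begin{equation}\label{eq:star}
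\Lambda_+-\Lambda\le\log\frac{1+\bar\eta^2ra}{1+\tilde a}-\frac14\min(1,b).
\end{equation}

\emph{Steps with $r\le200\kappa^2$.} There are three cases.
\begin{itemize}
\item If $a\ge24$, then $\tilde a\ge a/(48\kappa)$ and $\bar\eta^2ra\le\tilde a/2$. So the right side of \eqref{eq:star} is at most $-\frac14\min(1,\tilde a)-\frac14\min(1,b)$. By \eqref{eq:three}, either $b\ge1$ or $\tilde a\ge r/(480\kappa^2)$. This proves \eqref{eq:drop}.
\item If $a<24$ and $b\ge1/\kappa$, then $r\le240\kappa^2\min(1,b)$. The right side of \eqref{eq:star} is at most $24\bar\eta^2r-r/(960\kappa^2)$, which proves \eqref{eq:drop}.
\item If $a<24$ and $b<1/\kappa$, the step is quiet by \eqref{eq:three} and \eqref{eq:star}.
\end{itemize}

\emph{Steps with $r>200\kappa^2$.} The quadratic forms $I+H$ and $I+H_+$ agree on $\hat s^\perp$. The ratio of their determinants is therefore the ratio of their minima over $\{\psi:\psi^\top\hat s=1\}$. The first minimum is at least $r$, because $H\succeq r\hat s\hat s^\top$. The second is at most $\kappa+1$, as $\psi=\hat y$ shows. By \eqref{eq:phipsi} and $1+a\le24\kappa(1+\tilde a)$,
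\[
\Lambda_+-\Lambda\le\Psi(H_+)-\Psi(H)+\log(36\kappa)\le\log(54\kappa^2/r).
\]
This implies \eqref{eq:drop}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We argue by induction. Let $K\ge1$ and $g_K\ne0$, and suppose the claim holds for $k<K$. Put
\[
\pi_k=\frac{\lambda_k^2}{2\Delta_k},\qquad \bar\pi_k=\min(1,\pi_k).
\]
For $k<K$, the induction hypothesis gives $L\sqrt{2\Delta_k}\le8\theta^2$. In \eqref{eq:ceqn}, $\eta$ is nonincreasing in $\lambda$ and $\eta\lambda^2$ is increasing. Comparing with $\lambda=\sqrt{2\Delta_k}$, we get $\eta_k\pi_k\ge\bar\eta\bar\pi_k/2$.

\emph{Function values.} Convexity gives $\Delta_+\le\Delta+g_+^\top s=\Delta-\eta\lambda^2(1-z)$. If $z\le1/2$, then
\[
\log(\Delta_+/\Delta)\le-\bar\eta\bar\pi/2 .
\]
If $z>1/2$, the step is not quiet. Moreover $g_+^\top s\le\sigma=z^2(g^\top\hat s)^2\le2\kappa z^2\Delta$, so
\[
1+\log(\Delta_+/\Delta)\le C\log\kappa\,\log(1+z)\le C\max(1,\bar\eta\kappa^2)\log\kappa\,\log(1+r/\kappa^2).
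\]
Set $\Xi=C_1\kappa^{1/4}\sqrt{\log\kappa}$, where $C_1$ is large and independent of $C_0\ge1$. By \eqref{eq:drop}, each step with $z>1/2$ decreases $\mathcal L=\log\Delta+\Xi\Lambda$ by at least $1$.

\emph{Quiet steps.} These satisfy
\[
r\le180\,\kappa^{3/2}\big(\bar\pi+\kappa^{-2}/\pi_+\big).
\]
This is clear if $\pi\ge1$. Otherwise $\Delta_+\ge\Delta+g^\top s\ge\Delta/2$, so $r=\rho^2\lambda^2/\lambda_+^2\le20\pi/\pi_+$. Then $r\le\sqrt{180\kappa\cdot20\pi/\pi_+}$, and the arithmetic--geometric mean inequality proves the bound.

Since $\Xi\bar\eta\kappa^{3/2}\le C_1/C_0$, for large $C_0$ every step $k<K$ satisfies
\begin{equation}\label{eq:lyap}
\mathcal L_{k+1}-\mathcal L_k\le-\frac{\bar\eta}2\bar\pi_k+\frac{\bar\eta}{100}\Big(\bar\pi_k+\frac1{\kappa^2\pi_{k+1}}\Big).
\end{equation}

\emph{Summation.} Let $\mathcal T_k=\tr(B_k-\kappa I)_+$. The update subtracts $gg^\top/\lambda^2$ from $B$, leaving a positive semidefinite matrix, and adds $\hat y\hat y^\top$. Applying \eqref{eq:interlace} with $\varphi(t)=\min(t,\kappa)$ gives $\mathcal T_{k+1}\le\mathcal T_k+2\kappa-1/\pi_k$. Hence both $\sum_{k<K}1/\bar\pi_k$ and $\sum_{k<K}1/\pi_{k+1}$ are at most $\mathcal T_0+3\kappa K$. Sum \eqref{eq:lyap} and use $\bar\pi\ge\frac2{3\kappa}-\frac1{9\kappa^2\bar\pi}$:
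\[
\log\frac{\Delta_K}{\Delta_0}\le\Xi\Lambda_0+\frac{\bar\eta\mathcal T_0}{\kappa^2}-\frac{\bar\eta K}{8\kappa}.
\]
Finally, $\Lambda_0\le\Phi(H_0)\le\kappa^{-1}\sum_i(1/\beta_i-1)_+$ and $\mathcal T_0=\kappa\sum_i(\beta_i-1)_+$. So the first two terms sum to at most $\mathcal E$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We first treat $L=0$. We build an exact run of \eqref{eq:bfgs} by choosing the gradient at each new iterate. Then we show that a single function has all these gradients.

\subsection{Parameters}
Fix an integer $J\ge\varepsilon^{-1}\big(6+7p/(2\varepsilon)\big)$ and let $d=2J+3$. Put $P=\theta^{2/7}$. All asymptotic notation refers to $P\to\infty$. Its constants depend only on $\varepsilon$ and $J$, and it is uniform along the run. Define
\begin{gather*}
\eta=P^{-7/2},\qquad q=\log P,\qquad h=\eta P,\qquad \zeta=q^2P^{-3/2},\\
\ell=\zeta-\zeta/q,\qquad T=P^3/q^8,\qquad \nu=P^{-2-\varepsilon}.
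\end{gather*}
Write $x=(x^\ax,x^\pl,x^\rs)\in\R\times\R^2\times\R^{2J}$ for the \emph{axis}, \emph{plane} and \emph{reservoir} coordinates, and let $x^\perp=(x^\pl,x^\rs)$. We measure points and gradients in the mutually dual Hilbert norms
\[
\|x\|^2=(x^\ax)^2/P+|x^\perp|^2,\qquad \|g\|_*^2=P(g^\ax)^2+|g^\perp|^2 .
\]
We take $B_0=q\diag(1/P,I)$. The valley is described by
\[
Q=\diag\big(1/(4T),I_2,0\big),\qquad |x|_Q^2=x^\top Qx,\qquad F(x)=\tfrac12|x|_Q^2 .
\]
Note that $\|Qx\|_*\le|x|_Q\le\|x\|$.

\subsection{Steering BFGS by Short Steps}
Fix $\bar g$ with $\bar g^\ax\in[1/2,2]$ and $|\bar g^\perp|=O(\sqrt P)$. Square brackets denote coordinates adapted to $\bar g$. The vector $[t,V]$ is the $x$ with $\bar g^\top x=t$ and $x^\perp=V$. The covector $[t',\alpha]$ is $t'\bar g+(0,\alpha)$. Their pairing is $tt'+\alpha^\top V$, and
\begin{equation}\label{eq:adapted}
\|[t,V]\|=O(|t|+|V|),\qquad \|[t',\alpha]\|_*=O(\sqrt P|t'|+|\alpha|).
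\end{equation}
A step $s=-l[1,V]$ has \emph{length} $l$ and \emph{direction} $V$. We call it \emph{short} if $y=-\beta[1,\alpha]$, where
\begin{equation}\label{eq:short}
l>0,\qquad V=O(1),\qquad \alpha=o(1),\qquad \nu\le\beta/l=O(1/P).
\end{equation}
The \emph{block} $\mathbf C$ is the lower right block of $B$ in adapted coordinates. When the gradient is $\tau\bar g$, the matrix $N$ maps $[t',\alpha]$ to $[0,\mathbf C^{-1}\alpha]$. In particular, $\mathbf C^{-1}$ is then the $\perp\perp$ block of $N$ in the original coordinates.

Two moves will be used when the gradient is $\tau\bar g$ with $\tau=1+o(1)$. To compute them, divide the gradient and $B$ by $\tau$, and shear the coordinates so that the upcoming direction is $0$. Then $g=[1,0]$ and $B=\diag(\eta/l,\mathbf C)$.

\emph{Straight step.} Take $y=-zg$. The direction and block do not change, and the next length is $l_+=\eta l(1-z)/z$. If $l=O(h)$, we can obtain any $l_+\in[h,\zeta]$ in this way. The step is short because $z/l=\eta/(l_++\eta l)$.

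\emph{Zigzag.} Let $l=h$ and $r\in[1/2,2]$. Let $\alpha=o(1)$ satisfy $\alpha^\top\mathbf C^{-1}\alpha=o(1)$. Take two steps, with
\[
y_1=\eta[-r,\alpha],\qquad y_2=\eta[-1,-\alpha].
\]
Put $\omega=\alpha^\top\mathbf C^{-1}\alpha/(rP)$. The first step has $s_1^\top y_1=\eta^2rP$ and leads to the gradient $[1-\eta r,\eta\alpha]$. Solving for the second step gives
\[
s_2=-\frac hr\big[1-\eta r+\omega,\ \mathbf C^{-1}\alpha/P\big],\qquad s_2^\top y_2=(1+o(1))\frac{\eta^2P}{r},
\]
and the intermediate value of $\lambda^2$ is $(1+o(1))P/r$. After both updates the matrix is
\[
\diag(0,\mathbf C)+\frac1P\Big(\frac1r[-r,\alpha]^{\otimes2}-(r+o(1))[1-\eta r,\eta\alpha]^{\otimes2}+(r+o(1))[1,\alpha]^{\otimes2}\Big).
\]
The gradient is again a multiple of $\bar g$, and the next length is $(1+o(1))h/r$. Undoing the normalization,
\begin{equation}\label{eq:zigzag}
\mathbf C_+=\mathbf C+\frac{r+1/r+o(1)}P\,\alpha\alpha^\top,\qquad
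\mathbf C_+(V_+-V)=-\frac{r-1+o(1)}P\,\alpha .
\end{equation}
The $o(1)$ terms here are scalars that depend continuously on $(r,\alpha)$.

\begin{lemma}\label{lem:steer}
Suppose the gradient is $\bar g$, the upcoming length is $O(h)$, the direction is $V=O(1)$, and the block satisfies $\mathbf C^{-1}=O(P^2)$. Let $V_1=O(1)$, $b=\mathbf C(V_1-V)$ and $G\succeq bb^\top$. Let $M$ be an integer with $M\eta=o(1)$ such that $\vartheta=P/M$ satisfies
\[
\vartheta\big(1+\tr G+\tr(\mathbf C^{-1}G)\big)=o(1).
\]
Then $O(M)$ short steps of length $O(h)$ lead exactly to direction $V_1$ and block $\mathbf C+G$. The final gradient is a multiple of $\bar g$, and the upcoming length is $O(h)$. Each direction used differs from a point of the segment between $V$ and $V_1$ by a vector whose $i$th coordinate is
\begin{equation}\label{eq:dev}
O\Big(P^{-1}\sqrt{(\mathbf C^{-1})_{ii}\,\tr(\mathbf C^{-1}G)}\Big).
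\end{equation}
\end{lemma}

\begin{proof}
Before each zigzag, use a straight step to set the length to $h$. The condition $M\eta=o(1)$ keeps $\tau=1+o(1)$. Every zigzag below has $\alpha\alpha^\top\preceq\vartheta G$, and the block only increases, so \eqref{eq:zigzag} applies. The formula for $s_2$ and Cauchy--Schwarz give \eqref{eq:dev}. They also show that $s_2$ deviates in direction by $o(1)$, so all steps are short.

First use $r=2$ and $\alpha=-2\vartheta b$. During $M$ such zigzags the block has the form $\mathbf C+tbb^\top$ with $0\le t\le12\vartheta$. Its inverse maps $b$ to $(V_1-V)/(1+tb^\top\mathbf C^{-1}b)$. Each zigzag therefore moves the direction by $(2+o(1))(V_1-V)/M$. We reach $V_1$ within $M$ zigzags, scaling down the last $\alpha$ by continuity.

The remaining increment is positive semidefinite and at most $G$. Write it as a sum of fewer than $d$ matrices $\psi\psi^\top$, and add each in $M$ equal portions. For one portion take $\alpha=t\sqrt\vartheta\,\psi$. By \eqref{eq:zigzag}, we need
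\[
r-1+o(1)=0,\qquad t^2\big(r+1/r+o(1)\big)=1 .
\]
The Poincar\'e--Miranda theorem gives a solution $(r,t)\in[1/2,2]\times[0,1]$.
\end{proof}

\subsection{The Reference Motion}
Fix a smooth unit-speed plane curve $\Gamma$ on $[0,\infty)$ with positive curvature. We require that it eventually runs along the unit circle, and that $|\Gamma(t)-\Gamma(0)|\ge c\min(t,1)$. A curve that starts slightly outside the circle and merges into it has these properties. Put
\[
X(t)=\sqrt P\,\Gamma(t/\sqrt P),\qquad e=-X' .
\]
Then $e'=\chi\tilde e$, where $\tilde e$ is a unit normal, $\chi\asymp P^{-1/2}$ and $\chi'=O(1/P)$. Also $e''=-\chi^2e+\chi'\tilde e$.

Fix distinct frequencies $\varpi_1,\dots,\varpi_{2J}\in(0,1)$ and let $W(t)=(\cos\varpi_it)_i$. Then
\[
W''W''^\top-W'''W'''^\top=D_0+Y',
\]
where $D_0=\frac12\diag(\varpi_i^4-\varpi_i^6)$ and $Y$ is a symmetric matrix of trigonometric polynomials. Choose $c_0>0$ with $D_0\succeq4c_0I$. For $0\le t\le T$, define
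\begin{gather*}
A=\frac q{\sqrt P}+\frac tT,\qquad n=c_0TA^3,\qquad U=(e,AW''),\qquad \gamma=\frac An(W-W'+W''),\\
S^{\pl\pl}=I-ee'^\top-e'e^\top,\qquad S^{\rs\pl}=A\big(W'e^\top-(W+W'')e'^\top\big),\qquad S^{\rs\rs}=nI+A^2Y .
\end{gather*}
The last line gives the blocks of a symmetric matrix $S(t)$. We will make the direction follow $U$ and the inverse block follow $\ell S$.

Since $n\to\infty$ uniformly, $S\succeq I/2$. The quantities $U$, $U'$, $U''$, $S''$, $n\gamma$, $n\gamma'$ and $n\gamma''$ are $O(1)$. Also $\gamma$ and $\gamma'$ are $O(A/n)=o(P/T)$.

\begin{lemma}\label{lem:ref}
We have $S\,(-e,\gamma')=U'-U+o(1/P)$. The matrix $\Sigma=UU^\top-U'U'^\top-S'$ satisfies $\Sigma=O(1)$ and $\Sigma\succeq cI/P$.
\end{lemma}

\begin{proof}
The plane part of $S(-e,\gamma')$ is $e'-e+o(P/T)$. Its reservoir part is $-AW'+A(W'-W''+W''')+O(1/T)$. This proves the first claim. Differentiation gives
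\begin{align*}
\Sigma^{\pl\pl}&=(1-2\chi^2)ee^\top+\chi^2\tilde e\tilde e^\top+\chi'(e\tilde e^\top+\tilde ee^\top)\succeq cI/P,\\
\Sigma^{\rs\rs}&=A^2(D_0-3c_0I)+O(1/T)\succeq cA^2I,\\
\Sigma^{\rs\pl}&=A(W+W'')e''^\top+O(1/T)=O(A/P).
\end{align*}
The cross block is $o(A/\sqrt P)$ and $A^2\ge1/P$, so $\Sigma\succeq cI/P$.
\end{proof}

\subsection{The Trajectory}
Let $t_j=j\zeta$ and $K=\lfloor T/\zeta\rfloor$. The run passes through \emph{anchors} $\bar x_0,\dots,\bar x_{K+J}$, with $\bar x_0=(4T,X(0),0)$. The gradient at an anchor is always chosen as
\begin{equation}\label{eq:anchor}
\bar g_j=Q\bar x_j+\big(0,0,\gamma(t_{\min(j,K)})\big).
\end{equation}

\paragraph{Entry.}
Start with gradient $\bar g_0$ and matrix $B_0$. The first length is $O(h/q)$ and the direction is $O(P^{-1/2})$. The block $q(I+\bar g_0^\perp\bar g_0^{\perp\top}/P)$ lies between $qI$ and $CqI$. Our target is direction $U(0)$ and block $(\ell S(0))^{-1}$.

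Since $\ell n(0)=O(q^{-3})$, the target block is at least $cq^3I$, whereas $b=O(q)$. Its trace is $O(1/\zeta)$. So Lemma~\ref{lem:steer} applies with $M=\lceil\sqrt q\,P/\zeta\rceil$, and it uses total length $O(q^{-3/2})$. Append straight steps to make the total length $1/q$.

The gradient is now $\tau\bar g_0$ with $\tau=1-o(1)$. Divide all steps and gradients by $\tau$; this preserves \eqref{eq:bfgs} and every $B_k$. Translate the run so that it ends at $\bar x_0$.

\paragraph{Helix.}
We show by induction that the following holds at each $\bar x_j$ with $j\le K$.
\begin{itemize}
\item[(i)] $\bar g_j^\ax\in[1/2,2]$, $|\bar g_j^\perp|=O(\sqrt P)$, and the upcoming length is $O(h)$.
\item[(ii)] If $j\ge1$, then $\lambda=1+o(1)$ and the direction is $U(t_j)+o(\zeta/P)$. Moreover $\mathbf C^{-1}=\ell(S(t_j)+\zeta E)$, where $E=O(1)$ and $E\succeq cI/P$.
\end{itemize}
Let $j<K$. We use coordinates adapted to $\bar g_j$ and evaluate the reference functions at $t_j$.

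First we steer to direction $U$ and block $\mathbf C_1=(\ell S)^{-1}$. For $j=0$ this has been done. For $j\ge1$, the matrix $G=\mathbf C_1-\mathbf C$ satisfies
\[
bb^\top\preceq\ell\zeta\,\mathbf CE\mathbf C\preceq G\preceq\ell\zeta\,\mathbf C_1E\mathbf C_1=O(1),\qquad \tr(\mathbf C^{-1}G)=\zeta\tr(ES^{-1})=O(\zeta).
\]
So Lemma~\ref{lem:steer} applies with $M=\lceil\sqrt q\,P\rceil$. It uses total length $o(\zeta/q)$. Append straight steps so that the total length is exactly $\zeta/q$ and the upcoming length is $\ell$. By \eqref{eq:short}, the gradient is now $\tau\bar g_j$ with $1-\tau=O(\zeta/(qP))$.

The next step, $-\ell[1,U]$, is the \emph{long step}. It ends at $\bar x_{j+1}$. The diagonal entries of $\mathbf C^{-1}$ were $O(\zeta)$ in the plane and $O(\zeta T)$ in the reservoir. As $\zeta^2T\le1$, \eqref{eq:dev} gives
\begin{equation}\label{eq:move}
\bar x_{j+1}-\bar x_j=-\zeta[1,U+\epsilon],\qquad \epsilon^\pl=O(\zeta/P),\qquad \epsilon^\rs=O(1/P).
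\end{equation}
By \eqref{eq:adapted} and \eqref{eq:anchor}, the long step has $y=[1-\tau+O(\zeta\sqrt P/T),\ \tilde y]$, where
\[
\tilde y^\pl=-\zeta e+o(\zeta/P),\qquad \tilde y^\rs=\zeta\gamma'+O(\zeta^2/n).
\]
Since $\zeta=o(1/P)$, Lemma~\ref{lem:ref} gives $S\tilde y=\zeta(U'-U)+o(\zeta/P)$. For this step $u=[1,U]/\tau$ and $Ny=[0,\ell S\tilde y]$. It follows that
\[
z=\zeta(1+o(1/P)),\qquad \sigma=\ell\zeta(1+o(1/P)),\qquad \omega=O(\zeta),\qquad \rho=1+O(\zeta).
\]
From $v=(Ny+\sigma(1-z)u)/(\sqrt\sigma\rho)$ we get $v^\perp=\sqrt{\ell\zeta}\,(U'+o(1/P))$. Also $\lambda_+=\sqrt{\ell/\zeta}\,(1+o(1/P))$. Hence \eqref{eq:id} yields
\begin{align*}
u_+^\perp&=U+\zeta U'+o(\zeta/P)=U(t_{j+1})+o(\zeta/P),\\
N_+^{\perp\perp}&=\ell\big(S+\zeta(UU^\top-U'U'^\top)+o(\zeta/P)\big)=\ell\big(S(t_{j+1})+\zeta\Sigma+o(\zeta/P)\big).
\end{align*}
This proves (ii) at $j+1$. The next length is $\eta\lambda_+^2\le h$. The errors in (ii) do not accumulate, because Lemma~\ref{lem:steer} reaches its target exactly.

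Only the position accumulates error. Let $i<i'\le j+1$ and $t=t_{i'}-t_i$. Sum \eqref{eq:move}, applying the trapezoid rule to $X'$ with $X'''=O(1/P)$, and integrating $AW''$ by parts. This gives
\begin{align}
\bar x_{i'}^\pl-\bar x_i^\pl&=X(t_{i'})-X(t_i)+O(\zeta+t\zeta/P),\label{eq:plane}\\
|\bar x_{i'}^\rs-\bar x_i^\rs|&=O(1+t/P),\qquad F(\bar x_{i'})-F(\bar x_i)=-(1+o(1))\,t.\label{eq:rest}
\end{align}
Since $T\zeta/P=o(\sqrt P)$, we have $\bar x_{j+1}^\pl=X(t_{j+1})+o(\sqrt P)$. Since $F(\bar x_0)=2T+O(P)$, the value $(\bar g_{j+1}^\ax)^2=(F(\bar x_{j+1})-O(P))/(2T)$ lies in $[0.4,1.1]$. The axis component changes by $o(1)$ between anchors, so it stays positive. This proves (i) and completes the induction.

\paragraph{Overshoots.}
Put
\[
n_*=\ell n(t_K)\asymp P^{3/2}/q^6,\qquad Z=\eta n_*/\nu\asymp P^\varepsilon/q^6 .
\]
Note that $n_*\zeta=o(1)$. Let $w_*=[1,U(t_K)]$ in coordinates adapted to $\bar g_K$. Then $\|w_*\|=O(1)$ and $|w_*|_Q=1+o(1)$. Call a vector \emph{aligned} if it equals $\pm(1+o(1))(w_*+\epsilon)$ with $\|\epsilon\|=o(1)$ and $\epsilon^\pl=O(1/P)$.

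We claim that at $\bar x_{K+i}$, for $0\le i\le J$, the vector $w$ is aligned, $\lambda=(1+o(1))Z^i$, and
\begin{equation}\label{eq:Nbounds}
\psi^\top N\psi=O(n_*)\|\psi\|_*^2\ \text{ for all }\psi,\qquad \psi^\top N\psi=O(\zeta)\|\psi\|_*^2\ \text{ if }\psi^\rs=0 .
\end{equation}
For $i=0$ this follows from (ii). Each of the $J$ rounds consists of two steps.

The first step $s=-\eta\lambda w$ is the \emph{trigger}. Choose a unit covector $\alpha$, supported on the reservoir, that annihilates $s$ and all earlier steps taken since $\bar x_K$. These are at most $2J-1$ conditions. The updates since $\bar x_K$ have not changed $\alpha^\top H\alpha$, so $\alpha^\top N\alpha=(1+o(1))n_*$. Take
\begin{equation}\label{eq:trigger}
y=\nu Qs+\sqrt\nu\,|s|_Q\,\alpha .
\end{equation}
Then $\sigma=\nu|s|_Q^2$, $r=(1+o(1))\nu$, $\omega=(1+o(1))n_*$ and $\|N\hat y\|=O(n_*)$. Recall that
\[
w_+=\big(N\hat y-(1-z+\omega)\hat s\big)/\rho .
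\]
Hence $w_+$ is $\sqrt{n_*/\nu}$ times an aligned vector, since the new error in its direction is $O(\sqrt\nu)=O(1/P)$. Also $\lambda_+=(1+o(1))\sqrt{n_*/\nu}\,\lambda$.

The second step is therefore $Z^{i+1}$ times an aligned vector. It ends at $\bar x_{K+i+1}$, where we use \eqref{eq:anchor}. For this step $\|\hat y-Q\hat s\|_*=O(\eta)$, so
\[
z=(1+o(1))Z,\qquad \omega=O(\zeta),\qquad \|N\hat y\|=O(\sqrt{n_*\zeta})=o(1),\qquad (N\hat y)^\pl=O(\zeta).
\]
The formula for $w_+$ shows that the new $w$ is aligned, and the new $\lambda$ is $(1+o(1))Z^{i+1}$. Both steps preserve \eqref{eq:Nbounds}, because the last term of \eqref{eq:growth} is $O(\sqrt\zeta)\|\psi\|_*$ for each of them. This proves the claim.

Consequently $\bar x_{K+i}-\bar x_K$ is $Z^i$ times an aligned vector for $i\ge1$. Since $Z\ge P^{\varepsilon/2}$ and $\varepsilon J\ge6$,
\begin{equation}\label{eq:final}
F(\bar x_{K+J})-F(\bar x_0)\ge Z^{2J}/3\ge P^{\varepsilon J}/3 .
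\end{equation}

\subsection{Consistency of the Data}
Assign $f=F$ at the anchors. Along short steps and triggers, define $f$ by the trapezoid rule $f(x_+)-f(x)=\frac12(g+g_+)^\top s$. During the entry, apply this rule backward from $\bar x_0$. For iterates $x,x'$ with gradients $g,g'$, put
\[
D(x,x')=f(x)-f(x')-g'^\top(x-x').
\]

\begin{lemma}\label{lem:data}
Any two iterates with different indices satisfy $D(x,x')>0$ and
\begin{equation}\label{eq:data}
D(x,x')\ge c\big(\|g-g'\|_*^2+\nu\|x-x'\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Group} $j$ consists of $\bar x_j$ and the later iterates that precede the next anchor. Positivity of $D$ will be evident in every case.

\emph{1. A run of short steps.} Suppose the two points are joined by short steps for one $\bar g$. Then \eqref{eq:short} gives $y_i^\top s_k\ge\frac12\beta_il_k$ for all these steps. By the trapezoid rule, $D$ equals $\frac12\sum_iy_i^\top s_i$ plus either $\sum_{i<k}y_i^\top s_k$ or $\sum_{i>k}y_i^\top s_k$. Hence
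\[
D\ge\frac\nu4\Big(\sum l_i\Big)^2\qquad\text{and}\qquad D\ge cP\Big(\sum\beta_i\Big)^2 .
\]
With \eqref{eq:adapted}, this proves \eqref{eq:data} within each group $j<K$. It also proves it within the union of the entry and group $0$. For the two ends of a trigger, $D=\nu|s|_Q^2/2$, and \eqref{eq:data} follows from \eqref{eq:trigger}.

\emph{2. Separation of groups.} Let $x,x'$ lie in different groups and put $R=|x-x'|_Q$. We show that one of the following holds:
\begin{align}
&R\ge c\zeta\quad\text{and}\quad\|x-x'\|=O(R),\label{eq:near}\\
&R\ge c\sqrt{P/T}\quad\text{and}\quad\|x-x'\|=O\big(\sqrt{T/P}\,R\big).\label{eq:far}
\end{align}
The norm bound in \eqref{eq:far} is automatic for the axis and plane coordinates. Points of a group $j\le K$ are within $O(\zeta/q)$ of its anchor. Points of group $K+i$ are within $O(\eta Z^i)$ of its anchor. These distances are negligible against the lower bounds below, so it suffices to treat anchors.

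Take two anchors with indices at most $K$ and time difference $t\ge\zeta$. By \eqref{eq:rest} and the triangle inequality for $|\cdot|_Q=\sqrt{2F}$,
\begin{equation}\label{eq:axis}
R\ge ct/\sqrt T .
\end{equation}
If $t\le c\sqrt P$, then $e$ turns through a small angle. So \eqref{eq:move} gives $R\ge t/2$, and \eqref{eq:near} holds. Otherwise \eqref{eq:rest} and \eqref{eq:axis} give \eqref{eq:far}.

Now let the later anchor be $\bar x_{K+i}$ with $i\ge1$. We claim that
\begin{equation}\label{eq:sep}
R\ge cZ^i/\sqrt P .
\end{equation}
If the other anchor has index at least $K$, then $R\asymp\|x-x'\|\asymp Z^i$ and we are done. Otherwise let it be $\bar x_j$, and put $t=t_K-t_j$. There are three cases.
\begin{itemize}
\item If $Z^i\ge q\sqrt P$, the plane coordinates alone give $R\ge cZ^i$.
\item If $t>PZ^{2i}$, use $|F(\bar x_{K+i})-F(\bar x_K)|=O(\sqrt PZ^i+Z^{2i})=o(t)$. The argument for \eqref{eq:axis} still applies and gives \eqref{eq:sep}.
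\item In the remaining case $t\le q^2P^2$, so $X(t_j)$ and $X(t_K)$ lie on the circle of radius $\sqrt P$. Measure plane distances from the point $\bar x_K^\pl-X(t_K)$. By \eqref{eq:plane}, $\bar x_j^\pl$ is at distance at most $\sqrt P+O(\zeta Z^{2i})$. Since $e(t_K)\perp X(t_K)$, alignment puts $\bar x_{K+i}^\pl$ at distance $\sqrt{P+(1+o(1))Z^{2i}}$. Hence $R\ge cZ^{2i}/(q\sqrt P)$, which implies \eqref{eq:sep}.
\end{itemize}
The reservoir distance is $O(Z^i+t/P)$, and $t=O(\sqrt T(R+Z^i))$ by \eqref{eq:axis}. Together with \eqref{eq:sep}, this proves \eqref{eq:far}.

\emph{3. Pairs in different groups.} Write $g=Qx+\xi$ and $f=F+\phi$ at each iterate. In a group $j\le K$, \eqref{eq:short} and \eqref{eq:trigger} give $\|g-\bar g_j\|_*=O(q/P^2)=o(P/T)$. Recall that $\gamma=o(P/T)$ and that the trapezoid rule is exact for $F$. Therefore
\[
|\xi^\pl|=O(\zeta/q),\qquad \|(\xi^\ax,0,\xi^\rs)\|_*=o(P/T),\qquad \phi=O(\zeta^2/q^2).
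\]
In group $K+i$ with $i\ge1$, we have $\xi=(0,0,\gamma(t_K))+O(\eta Z^i)$ and $\phi=O(\eta Z^{2i}P/T)$.

Now $P/T=o(\zeta)$ and $\zeta=o(\sqrt{P/T})$. By \eqref{eq:near}, \eqref{eq:far} and \eqref{eq:sep}, both points satisfy
\[
\|\xi\|_*=o(R),\qquad \xi^\top(x-x')=o(R^2),\qquad \phi=o(R^2).
\]
Thus $D(x,x')=(\frac12+o(1))R^2$, $\|g-g'\|_*=O(R)$ and $\|x-x'\|=O(PR)$. This gives \eqref{eq:data}.

\emph{4. An entry point and a later group.} Let $x'$ be an entry point and let $x$ lie in a group $j\ge1$. Put $R=|x-\bar x_0|_Q$. Then
\begin{align*}
D(x,x')&=D(x,\bar x_0)+D(\bar x_0,x')+(\bar g_0-g')^\top(x-\bar x_0),\\
D(x',x)&=D(x',\bar x_0)+D(\bar x_0,x)+(\bar g_0-g)^\top(x'-\bar x_0).
\end{align*}
By parts 1 and 3 and the triangle inequality, it suffices to show that each cross term is nonnegative or $o(R^2)$.

For the first cross term, $\bar g_0-g'=-\beta[1,o(1)]$ with $0\le\beta=O(1/(qP))$. If $j\le K$, then
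\[
\bar g_0^\top(x-\bar x_0)\le f(x)-f(\bar x_0)=-(1+o(1))t_j,\qquad |x^\perp-\bar x_0^\perp|=O(t_j),
\]
so the term is nonnegative. If $j=K+i>K$, then $R\ge c\sqrt P$. This follows from the plane coordinates when $Z^i\ge q\sqrt P$, and from $|\bar x_K-\bar x_0|_Q\ge c\sqrt T$ otherwise. By \eqref{eq:far}, the term is $O(\beta\sqrt T R)=o(\sqrt PR)=o(R^2)$.

The second cross term is $O(R/q)$, which suffices if $R\ge c$. That inequality holds for $j>K$, as just shown. It holds for $t_j\ge\sqrt T$ by \eqref{eq:axis}. For $1\le t_j\le\sqrt T$ it follows from \eqref{eq:plane} and the choice of $\Gamma$.

Finally, let $t_j<1$. Then $\bar g_0-g=t_j\big((0,e(0),0)+o(1)\big)$ in $\|\cdot\|_*$. The entry ends with a straight run in direction $U(0)$ that takes all but a fraction $o(1)$ of its length. So $x'-\bar x_0$ is a positive multiple of $[1,U(0)+o(1)]$, and the term is nonnegative.
\end{proof}

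\subsection{Construction of the Function}
BFGS is affine-invariant, so we may rescale the axis to make $\|\cdot\|$ the Euclidean norm. Then $B_0=qI$. Put $\mu'=\nu/q$. For each iterate set $\tilde g_k=g_k-\mu'x_k$ and $\tilde f_k=f(x_k)-\mu'|x_k|^2/2$. Since $q\to\infty$, Lemma~\ref{lem:data} gives
\begin{equation}\label{eq:strict}
\tilde f_k-\tilde f_i-\tilde g_i^\top(x_k-x_i)>|\tilde g_k-\tilde g_i|^2/q\qquad(i\ne k).
\end{equation}
Consider the polyhedral function and its Moreau envelope
\[
\phi_0(x)=\max_k\big\{\tilde f_k+\tilde g_k^\top(x-x_k)+|\tilde g_k|^2/q\big\},\qquad
\phi_1(x)=\min_{x'}\big\{\phi_0(x')+\tfrac q4|x-x'|^2\big\}.
\]
By \eqref{eq:strict}, only the $k$th piece of $\phi_0$ is active at $x_k-2\tilde g_k/q$. Hence $\phi_1(x)=\tilde f_k+\tilde g_k^\top(x-x_k)$ near $x_k$. The function $\phi_1$ is convex and has a $(q/2)$-Lipschitz gradient.

Convolve $\phi_1$ with a smooth symmetric probability density of sufficiently small support, and add $\mu'|x|^2/2$. The result is a $C^\infty$ function $f$ with bounded third derivative and $\mu'I\preceq\nabla^2f\preceq qI$. It has the prescribed values and gradients, so BFGS follows the constructed run on it.

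Strong convexity gives $\Delta_0\le|g_0|^2/(2\mu')=O(qP^{3+\varepsilon})$, so $\Delta_0\le P^5$. Since $\theta\ge\kappa^\varepsilon$, we have $\kappa\le P^{7/(2\varepsilon)}$; in particular, $P$ is large when $\kappa$ is. By \eqref{eq:final} and the choice of $J$, the last iterate satisfies
\[
\Delta_k/\Delta_0\ge P^{\varepsilon J-5}/3\ge2\kappa^p .
\]
Since $\theta\le\kappa^{7/4-\varepsilon}$, we also have
\[
q/\mu'=q^2P^{2+\varepsilon}\le q^2\kappa^{1-\varepsilon/14}\le\kappa .
\]
Multiplying $f$ and $B_0$ by $\kappa/q$ leaves the iterates unchanged. This proves the theorem for $L=0$.

For $L>0$, use the function $t^2f(x/t)$ and the starting point $tx_0$. The Hessian bounds are unchanged. The iterates are $t$ times those for $f$ with cubic parameter $tL$. As $t\to0$, finitely many of the latter converge to the constant-stepsize iterates. So for small $t$ the ratio of the gaps is at least $\kappa^p$, and $L^2\Delta_0\le1$. \qed

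\end{document}
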